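# Quantifying barren plateaus to relative error for local Hamiltonians on architectures without bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For variational circuits built from independent two-qudit 2-designs, Napp expressed the variance of the objective function through a random walk and estimated it to additive error. On a barren plateau the variance is exponentially small, and that estimator needs exponentially many samples to distinguish it from zero. We estimate the variance to *relative* error $\varepsilon$ in time $\widetilde O(n^kd^2/\varepsilon^2)$, for $n$ qudits of fixed dimension, a $k$-local Hamiltonian with $k$ fixed, and any depth $d$, provided the architecture has no bottlenecks. This condition holds on cubic lattices of fixed dimension at least two and on bounded-degree expanders, whenever each edge is used at bounded intervals. It also holds with high probability for random all-to-all layers of polynomial depth. Under the same assumptions we give a deterministic polynomial-time algorithm. Finally, for single-site observables on periodic brickwork circuits in dimension at least two, we show that the variance is a pure exponential in the depth, up to a constant factor, until it saturates.

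## I. Introduction

A variational quantum algorithm minimizes an objective $f(\theta)=\langle0^n|U(\theta)^\dagger HU(\theta)|0^n\rangle$ over the parameters of a circuit. When the circuit has little to do with the structure of $H$, the objective tends to be almost constant on most of the parameter space. This is the barren plateau phenomenon [2, 3]. Its severity is usually measured by the variance of $f$, which one would like to compute classically before choosing an architecture.

Napp [1] gave a general method for a model whose entangling gates are local 2-designs. Building on Dalzell, Hunter-Jones and Brandão [4], his main theorem identifies the contribution of each term of $H$ with the probability of an event in a biased random walk. Simulating the walk gives the variance to additive error $\varepsilon$ from $O(\varepsilon^{-2})$ samples, for normalized $H$ and any architecture.

On a barren plateau, however, the event is exponentially rare, and polynomially many samples will almost always return zero. Braccia et al. [5] stressed this limitation and replaced sampling by exact tensor-network contraction, which they do not claim to be efficient in general. Sampling Pauli paths [6, 7] and truncating to low Pauli weight [8] cover wider circuit families, but their guarantees are again additive. The randomized methods of [9, 10] address a different task, the simulation of individual circuits. We know of no published polynomial-time relative-error guarantee for the variance of a local cost in a deep circuit, even for a single-qubit observable on the square lattice.

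This work provides one. For Hamiltonians of fixed locality on architectures without bottlenecks, we give a Monte Carlo algorithm that keeps the $\varepsilon^{-2}$ scaling of [1], up to logarithms, with $\varepsilon$ now a relative error. The saving over direct sampling is exponential in $\min(d,n)$. No periodicity or symmetry is needed, and the randomness can be removed at polynomial cost. For single-site observables on brickwork tori in two or more dimensions, the same estimates give upper and lower bounds on the variance that differ by a constant factor. The bounds of [1] differ in the exponent.

The physical idea is due to Nahum, Roy, Vijay and Zhou [11]. They argued that thin operator histories dominate local correlators above one dimension, because a fat history pays for its perimeter. Cutting a path at the times when it is thin is familiar from Ornstein–Zernike theory [12], and our resampling step is a form of the weighted-ensemble method [13]. The new ingredients are a nonnegative "marked" dual of Napp's walk and a bound on its excursion weights that is uniform in the system size, the depth and the order of the gates.

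## II. Setup and notation

We use the model of [1]. There are $n$ qudits of dimension $q\ge2$, initially in $|0^n\rangle$. The entangling gates are independent two-qudit unitary 2-designs, arranged in $d$ layers of disjoint gates, and every qudit meets at least one of them. Each parameterized gate belongs to a sequence placed directly before or after an entangling gate and acting within its two sites.

Write $H=\sum_{\mathbf x\ne\mathbf 0}c_{\mathbf x}M_{\mathbf x}$, where $M_{\mathbf x}=M_{\mathbf x_1}\otimes\dots\otimes M_{\mathbf x_n}$, $M_0=I$ and $\operatorname{tr}M_i^\dagger M_j=q\delta_{ij}$. We call $H$ *$k$-local* if each term acts on at most $k$ sites. These sites need not be near one another. The quantity to be computed is $\mathcal V=\mathbb E f^2$, averaged over the entangling gates and the parameters. Put

$$\beta=\frac1{q^2+1},\qquad \lambda=\frac{2q}{q^2+1},\qquad g_\infty=\frac1{q^n+1}.$$

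For every $q\ge2$ we have $\beta\ge q^{-3}$ and $\lambda\le q^{-1/4}$.

The *biased walk* $\Gamma_0,\dots,\Gamma_d\in\{0,1\}^n$ starts from independent bits, each equal to $1$ with probability $1/(q+1)$. Layer $t$ takes $\Gamma_{t-1}$ to $\Gamma_t$. A gate leaves two equal bits alone. It replaces two unequal bits by $11$ with probability $\beta$ and by $00$ otherwise. Let $G_t(X)$ be the probability that $\Gamma_t$ equals $1$ throughout the set $X$. Lemma 2 and Theorem 1 of [1] state that

$$\mathcal V=\sum_{\mathbf x}|c_{\mathbf x}|^2g_{\mathbf x},\qquad g_{\mathbf x}:=\mathbb E\,|\langle0^n|U^\dagger M_{\mathbf x}U|0^n\rangle|^2=G_d(\operatorname{supp}\mathbf x).\tag{1}$$

This is the only fact about quantum circuits that we use.

A gate *crosses* a set $S$ if exactly one of its sites lies in $S$. Fix the locality $k$, let $r,s\ge1$ be integers, and set $K=128kr$. We call the architecture **$(r,s)$-connected** if, within every $r$ consecutive layers,

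1. every nonempty proper set of sites is crossed by some gate, and
2. every set $S$ with $s<|S|<n-s$ is crossed by $K$ gates, no two of which share a site.

The first condition is the regular connectivity of [1, 4]. The second excludes bottlenecks, and is vacuous for $s\ge n/2$. A family of architectures has *no bottlenecks* if $r$ and $s$ can be chosen independently of $n$ and $d$.

The algorithms take $r$ and $s$ as input. Running times count arithmetic operations, random draws and memory accesses.

## III. Monte Carlo algorithm with relative error

This section describes the algorithm. The proofs are in Appendices A and B.

We introduce a *marked walk*, which reads the layers in reverse order. Each site is blank ($\circ$), filled ($\bullet$) or marked ($\star$). A state is written $\sigma=(X,F)$, where $X$ is the set of marked sites and $F$ the set of filled sites. The walk carries a weight $W$, initially $1$.

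A gate on sites $a<b$ does nothing to the labels $\circ\circ$ or $\bullet\bullet$. Any other case is an *event*. At an event, a fair coin selects the new labels and a factor by which $W$ is multiplied:

| Labels found | Heads | Tails |
|---|---|---|
| $\circ\bullet$ or $\bullet\circ$ | $\circ\circ$, factor $\lambda$ | $\bullet\bullet$, factor $\lambda$ |
| $\star\circ$, $\circ\star$ or $\star\star$ | $\star\circ$, factor $\lambda/q$ | $\bullet\star$, factor $\lambda$ |
| $\star\bullet$ or $\bullet\star$ | $\star\circ$, factor $\lambda$ | $\bullet\star$, factor $q\lambda$ |

The first row is the known recursion for average purities [14, 15], which is also the unbiased walk of [1, 4]. Recovering $g_{\mathbf x}$ from purities involves cancellations, and the marks avoid these. The number of marks never increases, and the last mark never disappears.

For $\gamma\in\{0,1\}^n$ define

$$\chi_\sigma(\gamma)=\prod_{i\in X}\gamma_i\prod_{i\in F}q^{2\gamma_i-1},\qquad h_t(\sigma)=\mathbb E\,\chi_\sigma(\Gamma_t).$$

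Thus $h_t(X,\emptyset)=G_t(X)$. We also subtract a stationary part:

$$h_\infty(\sigma)=g_\infty\chi_\sigma(1^n)+(1-g_\infty)\chi_\sigma(0^n),\qquad \bar h_t=h_t-h_\infty .$$

Explicitly, $h_0(X,F)=(q+1)^{-|X|}$, and $h_\infty(X,F)=g_\infty q^{|F|}$ when $X\neq\emptyset$.

**Lemma 1.** *Start the marked walk from any state at any time. Let $\sigma_t=(X_t,F_t)$ and $W_t$ be its state and weight on reaching time $t$. As $t$ decreases, $W_th_t(\sigma_t)$, $W_t\bar h_t(\sigma_t)$ and $W_tq^{|F_t|}$ are martingales.*

This gives an unbiased estimator of $g_{\mathbf x}$, but its fluctuations can compound over the depth. We therefore cut the walk into pieces.

Let $J=\lceil d/r\rceil$, and call the times $t_j=\max(d-jr,0)$, $0\le j\le J$, *checkpoints*. A state is *small* if $|F|\le s$. It is *large* if it is not small and $|F|\ge n-s$, and *intermediate* otherwise. An *excursion* starts with weight $1$ from a small state at a checkpoint $t>0$. It ends at the first subsequent checkpoint at which the state is small or large, or else at time $0$. Set

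$$B=q^{20krs}.$$

**Lemma 2.** *In an $(r,s)$-connected architecture, run an excursion from $(X,F)$ at time $t$, where $1\le|X|\le k$. Let it end in state $\sigma'$ at time $t'$, with weight $W$, after $\nu$ events. Whenever $\sigma'$ is not large,*

$$W\max\{h_{t'}(\sigma'),\,|\bar h_{t'}(\sigma')|\}\le Bq^{-\nu/8}\,G_t(X).\tag{2}$$

*Moreover,*

$$\mathbb E\big[W|\bar h_{t'}(\sigma')|\,\mathbb 1_{\sigma'\text{ large}}\big]\le2Bq^{-n/2}\,G_t(X).\tag{3}$$

Both bounds are proportional to $G_t(X)$, however small it is. Furthermore, all small states with the same marks have the same value of $h_t$ up to a factor $q^{2s}$. We can therefore resample among them without knowing that value.

**Algorithm 1.** Set $R=12JB^2/\varepsilon$, $L=\lceil8\log_qR\rceil$ and $N=\lceil64JB^4/\varepsilon^2\rceil$.

1. If $q^{n/2}<R$, finish directly. Return $g_\infty\sum_{\mathbf x}|c_{\mathbf x}|^2$ if $\lambda^{\lfloor d/r\rfloor}\le\varepsilon q^{-n-k}$. Otherwise compute the law of $\Gamma_d$ and return (1).
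2. Create lists $P_0,\dots,P_J$ of weighted states. For each term of $H$, put $(\operatorname{supp}\mathbf x,\emptyset)$ in $P_0$ with weight $|c_{\mathbf x}|^2$.
3. In round $j=0,\dots,J-1$, let $Y_j(X)$ be the total weight of the entries of $P_j$ with mark set $X$. For each $X$ with $Y_j(X)>0$, repeat the following $N$ times independently.
   - Draw one of these entries with probability proportional to its weight, and run an excursion from it at time $t_j$.
   - Discard the excursion as soon as it has more than $L$ events, or if it ends in a large state.
   - Otherwise add its end state, with weight $WY_j(X)/N$, to the list of the checkpoint at which it ends.
4. Return $g_\infty\sum_{\mathbf x}|c_{\mathbf x}|^2+\sum_{(\sigma,w)\in P_J}w\,\bar h_0(\sigma)$.

Our main result is the following.

**Theorem 1.** *Let $H$ be traceless and $k$-local, let the architecture be $(r,s)$-connected, and let $0<\varepsilon,\delta\le\frac12$. The median $\widehat{\mathcal V}$ of $O(\log\delta^{-1})$ runs of Algorithm 1 satisfies*

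$$\Pr\big[\,|\widehat{\mathcal V}-\mathcal V|\le\varepsilon\mathcal V\,\big]\ge1-\delta .$$

*The total running time is*

$$q^{O(krs)}\;n^k\,d^2\,\varepsilon^{-2}\log^2(d/\varepsilon)\,\log\delta^{-1}.$$

## IV. Deterministic algorithm

Only excursions with at most $L$ events are kept, and $L$ is logarithmic in $d/\varepsilon$. They can therefore be enumerated instead of sampled.

**Theorem 2.** *Under the hypotheses of Theorem 1, a deterministic algorithm computes $\widehat{\mathcal V}$ with $|\widehat{\mathcal V}-\mathcal V|\le\varepsilon\mathcal V$ in time $q^{O(krs)}\,n^{k+s}\,(d/\varepsilon)^{O(1)}$.*

## V. Lattice, expander and all-to-all architectures

Say that an architecture *uses a graph regularly* if each edge of the graph receives a gate in every $r$ consecutive layers, with $r$ constant. The order of the gates is arbitrary and may change over time. Additional gates between any sites are allowed.

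**Corollary 1.** *Fix $q$ and $k$. The following architectures have no bottlenecks:*

*(a) those that regularly use the cubic lattice of side $n^{1/D}$ and fixed dimension $D\ge2$, with open or periodic boundaries;*

*(b) those that regularly use a graph of bounded degree whose edge expansion is bounded below by a positive constant;*

*(c) with probability at least $1-1/n$, those made of $d\le n^a$ independent uniform perfect matchings, for fixed $a$ and even $n\ge4$.*

*For these architectures and every traceless $k$-local $H$, the variance $\mathcal V$ can be computed to relative error $\varepsilon$ in randomized time $\widetilde O(n^kd^2/\varepsilon^2)$, and in deterministic time $\operatorname{poly}(n,d,1/\varepsilon)$.*

Chains and rings have bottlenecks, but the familiar domain-wall picture [4, 15] handles them exactly. There the unmarked walk never increases the number of domain walls. It is thus enough to tabulate $h_t(\emptyset,S)$ on the $O(n^{2k})$ sets with at most $2k$ walls and apply (A1) below. Local Hamiltonians can therefore be treated in polynomial time on regularly used nearest-neighbor cubic lattices of every fixed dimension.

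## VI. Sharp decay for brickwork architectures

Consider the $D$-dimensional torus of even side. Its edges split into $2D$ perfect matchings $\{\{v,v+e_\mu\}:v_\mu\equiv p \bmod 2\}$, indexed by a direction $\mu$ and a parity $p$. The *brickwork* architecture cycles through these matchings in a fixed order.

**Corollary 2.** *Fix $q$ and $D\ge2$. There is a constant $C$ with the following property. For every sufficiently large brickwork torus there is a number $\Lambda\in[C^{-1},1-C^{-1}]$ such that, for all $d\ge1$ and all $\mathbf x$ supported on one site,*

$$C^{-1}\big(\Lambda^d+q^{-n}\big)\le g_{\mathbf x}\le C\big(\Lambda^d+q^{-n}\big).$$

The rate $\Lambda$ may depend on the size of the torus, but it does not depend on $d$. A single rate thus governs the decay all the way to saturation, with no power-law prefactor. This is the behavior suggested by the thin-history picture of [11].

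## VII. Discussion

For local Hamiltonians and architectures without bottlenecks, an exponentially small variance can be computed to any inverse-polynomial relative accuracy in polynomial time. Two such ansätze can therefore be compared even when both are deep in a barren plateau.

The result has three limitations. The constants are large and have not been optimized, so the theorems concern scaling rather than practical running time. The algorithms are not polynomial for terms of growing weight. They are also not polynomial for general architectures with bottlenecks, including narrow ladders. In the last two cases the additive estimate of [1] still applies.

We have not shown that a connectivity assumption is necessary. Some restriction is plausible, since the related rare-event problem of two-terminal network unreliability is #BIS-hard to approximate on general networks [16].

## Appendix A: The marked walk (proofs of Lemmas 1 and 2)

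### 1. Proof of Lemma 1

Put $\phi_i=q^{2\gamma_i-1}$ and consider a gate on $(a,b)$. Let $\psi$ be a function of its two output bits. The conditional expectation of $\psi$ given the input equals $\psi$ on the inputs $00$ and $11$. On $01$ and $10$ it equals $(1-\beta)\psi(00)+\beta\psi(11)$. This map fixes $1$ and $\phi_a\phi_b$, and it sends

$$\phi_a,\ \phi_b\ \mapsto\ \tfrac\lambda2(1+\phi_a\phi_b),$$

$$\gamma_a,\ \gamma_b,\ \gamma_a\gamma_b\ \mapsto\ e:=\tfrac{\lambda}{2q}\gamma_a+\tfrac\lambda2\phi_a\gamma_b,\qquad\quad \gamma_a\phi_b,\ \phi_a\gamma_b\ \mapsto\ qe .$$

To check this, evaluate on $(00,01,10,11)$. The function $\frac\lambda2(1+\phi_a\phi_b)$ takes the values $(q^{-1},\lambda,\lambda,q)$, and $e$ takes the values $(0,\beta,\beta,1)$.

These are the rules in the table. Hence, for any law of $\Gamma_0$, the process $W_t\,\mathbb E_\Gamma\chi_{\sigma_t}(\Gamma_t)$ is a martingale. Now take three initial laws: the product law, the mixture of the fixed points $1^n$ and $0^n$ with weights $g_\infty$ and $1-g_\infty$, and the point mass at $1^n$. They give $h_t$, $h_\infty$ and $q^{|F|}$. ∎

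### 2. Elementary estimates

Since $\gamma_i=(q\phi_i-1)/(q^2-1)$, marks can be expanded as

$$\chi_{X,F}=\sum_{T\subseteq X}\alpha_T\,\chi_{\emptyset,F\cup T},\qquad \sum_T|\alpha_T|=(q-1)^{-|X|}\le1.\tag{A1}$$

For unmarked states,

$$\bar h_0(\emptyset,S)=1-\frac{q^{|S|}+q^{n-|S|}}{q^n+1}\in[0,1].\tag{A2}$$

This vanishes when $S$ is empty or full, and it is invariant under complementation. The unmarked walk also commutes with complementation, so Lemma 1 gives

$$\bar h_t(\emptyset,S)=\bar h_t(\emptyset,S^c).\tag{A3}$$

**Lemma 3.** *Let the architecture be $(r,s)$-connected and let $1\le|X|\le k$.*

*(a) $q^{-|F|}G_t(X)\le h_t(X,F)\le q^{|F|}G_t(X)$.*

*(b) $G_t(X)\ge q^{-n-k}$. In particular $g_\infty\le q^kG_t(X)$.*

*(c) If a trajectory goes from $(X,F)$ at time $t$ to $(X',F')$ at time $t'$, with weight $W$ and $\nu$ events, then*

$$G_{t'}(X')\le q^{3k(t-t')}G_t(X),\qquad W\le q^{-\nu/4+k(t-t')}.$$

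*(d) $|G_t(X)-g_\infty|\le\lambda^{\lfloor t/r\rfloor}$.*

*Proof.* Part (a) follows from $q^{-1}\le\phi_i\le q$.

For (b), run the walk from $(X,\emptyset)$ to time $0$. Since $q+1\le q^2$,

$$q^{|F_0|}\le q^{n-|X_0|}\le q^{n+k}h_0(\sigma_0).$$

Multiplying by $W_0$ and taking expectations gives $1\le q^{n+k}G_t(X)$, by Lemma 1.

For (c), consider one layer $u$, with marks $X_u$ and $X_{u-1}$ on its two sides. At most $k$ gates of the layer meet $X_u$, and each of them contains a site of $X_{u-1}$. Marks that meet no gate stay in place. If $\Gamma_{u-1}$ equals $1$ on $X_{u-1}$, each of these gates outputs $11$ with probability at least $\beta$, independently. Hence $G_u(X_u)\ge\beta^kG_{u-1}(X_{u-1})$, which gives the first bound. For the second, each event has factor at most $\lambda$, except for at most $k$ events per layer whose factor is $q\lambda$.

For (d), an unmarked trajectory has weight $\lambda^\nu$, and the empty and full sets are absorbing. A trajectory that avoids them has an event in every $r$ layers, by condition 1. So (A2) gives $0\le\bar h_t(\emptyset,S)\le\lambda^{\lfloor t/r\rfloor}$. Now apply (A1). ∎

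### 3. Large states

A large state can have $h_t$ of order one. After the stationary part is subtracted, (A3) lets us replace it by its small complement. That complement may be far from the marks, so we also need to compare $G_t$ at different sites.

**Lemma 4.** *In an $(r,s)$-connected architecture, if $1\le|X|\le k$ and $|F|\ge n-s$, then*

$$|\bar h_t(X,F)|\le q^{10krs+3n/128}\,G_t(X).$$

*Proof.* Let $G_t^*=\max_iG_t(\{i\})$. It is nonincreasing in $t$, because $e\le(\gamma_a+\gamma_b)/2$. Set $\tau=r(2s+\lfloor n/K\rfloor)$. We first show that

$$G^*_t\le q^{3k\tau+2k}\,G_t(X).\tag{A4}$$

If $t<\tau$, Lemma 3(c) gives $G_t(X)\ge q^{-3kt}(q+1)^{-k}$, and (A4) follows from $G_t^*\le1$.

If $t\ge\tau$, choose a site $i$ attaining $G^*_{t-\tau}$ and follow its forward light cone from time $t-\tau$. In each run of $r$ layers the cone gains at least one site, unless it is already full. It gains at least $K$ sites if its size is strictly between $s$ and $n-s$. It therefore covers every site by time $t$.

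Choose a causal path from $(i,t-\tau)$ to each site of $X$ at time $t$. These paths contain at most $k\tau$ gates. Suppose that bit $i$ is $1$ at time $t-\tau$, and consider these gates in time order. If all the earlier ones have output $11$, the next has an input equal to $1$, so it outputs $11$ with conditional probability at least $\beta$. Thus

$$G_t(X)\ge\beta^{k\tau}G^*_{t-\tau}\ge\beta^{k\tau}G^*_t,$$

which proves (A4).

By (A1) and (A3), $|\bar h_t(X,F)|\le\max_{|S|\le s}|\bar h_t(\emptyset,S)|$. The function $\chi_{\emptyset,S}-q^{-|S|}$ takes values in $[0,q^s]$, and it vanishes unless some bit in $S$ is $1$. Hence

$$0\le h_t(\emptyset,S)-q^{-|S|}\le sq^sG_t^*,\qquad 0\le h_\infty(\emptyset,S)-q^{-|S|}\le q^sg_\infty .$$

With (A4) and Lemma 3(b), this yields $|\bar h_t(X,F)|\le q^{2s+2k+3k\tau}G_t(X)$. Finally, $3k\tau\le6krs+3n/128$. ∎

### 4. Proof of Lemma 2

Call the layers between consecutive checkpoints a *block*. Suppose the walk enters a block of $r$ layers in an intermediate state, and take $K$ disjoint gates of the block that cross its filled set. Each of these gates shares a site with an event in the block. Indeed, either an earlier event has changed one of its labels, or it finds exactly one filled site and is itself an event. An event meets at most two of the $K$ gates, so the block contains at least $K/2$ events.

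This applies to every block of an excursion except possibly the first and the last. An excursion of $\ell$ blocks therefore satisfies

$$\nu\ge\frac K2(\ell-2),\qquad t-t'\le r\ell\le2r+\frac{\nu}{64k}.\tag{A5}$$

Write $\sigma'=(X',F')$. Lemma 3(c) and (A5) give

$$WG_{t'}(X')\le q^{-\nu/4+4k(t-t')}G_t(X)\le q^{8kr-3\nu/16}\,G_t(X).\tag{A6}$$

Suppose $\sigma'$ is not large. Then it is small, or $t'=0$. If it is small, both $h_{t'}(\sigma')$ and $h_\infty(\sigma')$ are at most $q^{s+k}G_{t'}(X')$, by Lemma 3(a,b). If $t'=0$, then $h_0(\sigma')=G_0(X')$ and $h_\infty(\sigma')\le1\le q^{2k}G_0(X')$. Since $|\bar h|\le\max(h,h_\infty)$, inequality (2) follows from (A6).

For (3), split the large endings according to $\nu$. If $\nu\ge4n$, Lemma 4 and (A6) give the pointwise bound

$$W|\bar h_{t'}(\sigma')|\le q^{18krs+3n/128-3n/4}G_t(X)\le Bq^{-n/2}G_t(X).$$

If $\nu<4n$, then (A5) gives $3k(t-t')\le6kr+3n/16$. Lemmas 4 and 3(c) then imply

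$$|\bar h_{t'}(\sigma')|\le q^{16krs+n/4}G_t(X).$$

Optional stopping for the martingale $W_tq^{|F_t|}$ gives $\mathbb E[W\mathbb 1_{\sigma'\text{ large}}]\le q^{2s-n}$. So these excursions contribute at most $q^{18krs-3n/4}G_t(X)$. Adding the two cases proves (3). ∎

## Appendix B: Analysis of the algorithms (proofs of Theorems 1 and 2)

### 1. The case $q^{n/2}<R$

If $\lambda^{\lfloor d/r\rfloor}\le\varepsilon q^{-n-k}$, Lemma 3(b,d) gives $|g_{\mathbf x}-g_\infty|\le\varepsilon g_{\mathbf x}$ for every term. The value returned is then accurate enough.

Otherwise $n=O(\log R)$ and $d=O(r\log R)$. The law of $\Gamma_d$ and all the numbers $G_d(X)$ can be computed in $O(nd\,2^n)=O(rR^2\log^2R)$ operations. This is within the bounds of both theorems.

From now on assume $q^{n/2}\ge R$.

### 2. Proof of Theorem 1

Just before round $j$, or after the last round when $j=J$, define

$$Z_j=\sum_{i\ge j}\ \sum_{(\sigma,w)\in P_i}w\,h_{t_i}(\sigma),\qquad \bar Z_j=\sum_{i\ge j}\ \sum_{(\sigma,w)\in P_i}w\,\bar h_{t_i}(\sigma).$$

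By (1), $Z_0=\mathcal V$ and $\bar Z_0=\mathcal V-g_\infty\sum_{\mathbf x}|c_{\mathbf x}|^2$. The error of the output is therefore $\bar Z_J-\bar Z_0$.

For $j<J$, every state in $P_j$ is small and has between $1$ and $k$ marks. By Lemma 3(a),

$$A_j:=\sum_XY_j(X)\,G_{t_j}(X)\le q^sZ_j\le BZ_j .$$

Let $\mathbb E_j$ and $\operatorname{Var}_j$ be conditional on the history before round $j$.

*Bias.* If no excursion were discarded, optional stopping in Lemma 1 would show that round $j$ preserves both sums in expectation. Discarding removes nonnegative terms from the first sum, so

$$0\le\mathbb E_jZ_{j+1}\le Z_j.\tag{B1}$$

For the second sum, apply (3) to the large endings and (2) to the other excursions with $\nu>L$. This gives

$$|\mathbb E_j\bar Z_{j+1}-\bar Z_j|\le B\big(q^{-L/8}+2q^{-n/2}\big)A_j\le\frac{3B^2}RZ_j=\frac{\varepsilon}{4J}Z_j.\tag{B2}$$

*Variance.* The samples in round $j$ are conditionally independent. By (2), a sample drawn for the mark set $X$ contributes at most $BY_j(X)G_{t_j}(X)/N$ in absolute value to either sum. Hence

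$$\operatorname{Var}_jZ_{j+1},\ \operatorname{Var}_j\bar Z_{j+1}\le\frac{B^2A_j^2}N\le\frac{\varepsilon^2}{64J}Z_j^2.\tag{B3}$$

*Total error.* By (B1) and (B3),

$$\mathbb EZ_j^2\le\Big(1+\frac{\varepsilon^2}{64J}\Big)^j\mathcal V^2\le e^{1/64}\mathcal V^2 .$$

Split each increment of $\bar Z$ into its conditional mean and a martingale difference. Bound the means by (B2) and the triangle inequality in $L^2$. Bound the differences by (B3) and orthogonality. The result is

$$\big(\mathbb E|\bar Z_J-\bar Z_0|^2\big)^{1/2}\le\Big(\frac\varepsilon4+\frac\varepsilon8\Big)e^{1/128}\,\mathcal V\le\frac\varepsilon2\mathcal V.$$

By Markov's inequality, one run has error above $\varepsilon\mathcal V$ with probability at most $1/4$. The median of $O(\log\delta^{-1})$ runs fails with probability at most $\delta$.

*Running time.* First tabulate the partner of every site in every layer, in time $O(nd)$. An excursion is followed for at most $L+1$ events. By the argument for (A5), these span $O(r+L)$ layers. At any moment at most $k+s+L+1$ sites are nonblank, and only their gates need inspection. Since $L\ge krs$, an excursion costs $O(L^2)$.

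There are at most $n^k$ mark sets, so there are at most $Jn^kN$ excursions. The alias method makes each weighted draw in constant time after linear preprocessing. The cost of one run is thus

$$O(Jn^kNL^2)=q^{O(krs)}n^kd^2\varepsilon^{-2}\log^2(d/\varepsilon).\qquad∎$$

### 3. Proof of Theorem 2

Modify step 3 as follows. Merge equal states in $P_j$, which leaves at most $n^k(n+1)^s$ entries. From each entry $(\sigma,w)$, enumerate all excursions that would not be discarded. An excursion with $\nu$ events has probability $2^{-\nu}$, so add its end state to the appropriate list with weight $2^{-\nu}Ww$.

This replaces each round by its conditional expectation. By (B1), $Z_j\le\mathcal V$ for all $j$. By (B2), the total error is at most $\varepsilon\mathcal V/4$.

Each enumeration explores at most $2^{L+1}=O(R^8)$ coin sequences. The cost is therefore $O(Jn^k(n+1)^sR^8L^2)$, as claimed. For rational $|c_{\mathbf x}|^2$, the numbers involved have polynomial bit length, because every path weight is an integer divided by a power of $q^2+1$ with exponent at most $nd$. ∎

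## Appendix C: Proofs of corollaries

### 1. Corollary 1

By complementation it suffices to treat sets $S$ of size $u\le n/2$. In a graph of maximum degree $\Delta$, any $2\Delta K$ edges contain $K$ disjoint ones, by greedy selection.

(a) The edge-isoperimetric inequality for the grid [17] implies that at least $u^{1-1/D}\ge\sqrt u$ lattice edges leave $S$. So $s=(4DK)^2$ suffices. The torus contains the grid.

(b) If at least $\eta u$ edges leave every such $S$, take $s=\lceil2\Delta K/\eta\rceil$.

(c) We may assume that $a$ is a positive integer. Take $r=8(a+5)$, and choose $s\ge2K$ so that $(u+1)^K\le2^{u/8}$ for all $u>s$.

A uniform perfect matching always crosses a set of odd size. It fails to cross a given set of even size $v$ with probability

$$\binom{n/2}{v/2}\Big/\binom nv\le\binom nv^{-1/2}\le(n/v)^{-v/2}.$$

Suppose $u>s$ and fewer than $K$ edges of the matching cross $S$. Deleting their endpoints from $S$ leaves an uncrossed subset of size at least $u/2$. There are at most $(u+1)^K$ candidates for this subset. So the event has probability at most

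$$(u+1)^K(n/u)^{-u/4}\le(n/u)^{-u/8}.$$

Gates in one layer are disjoint. Thus, for every $u\le n/2$, a given set violates its connectivity condition in a given run of $r$ layers with probability at most $(n/u)^{-ru/8}$. We have $\binom nu\le(n/u)^{3u}$ and $(n/u)^u\ge n$. A union bound now gives failure probability at most $dn\cdot n^{3-r/8}\le1/n$.

The running times follow from Theorems 1 and 2. ∎

### 2. Corollary 2

Here $k=1$, $r=2D$, and $s$ is constant by Corollary 1. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $q$ and $D$.

Translations by $2e_\mu$ and the reflections $v_\mu\mapsto1-v_\mu$ preserve every layer, and together they act transitively on the sites. So $G_t(\{v\})=G_t^*$ for every site $v$. This quantity is nonincreasing in $t$, and by Lemma 3(c) it drops by at most a factor $q^3$ per layer. It therefore suffices to study $y_j=G^*_{jr}$, and we have $y_{j+1}\asymp y_j$.

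Let $j_*$ be the largest $j$ with $y_j\ge4q^{-n}$. Lemma 3(d) gives $j_*\le4n$, and Lemma 3(c) gives $j_*\gtrsim n$. We claim that

$$y_J\asymp y_j\,y_{J-j}\qquad(0\le j\le J\le j_*).\tag{C1}$$

The case $j=0$ is immediate, so let $j\ge1$. Start the marked walk from $(\{v\},\emptyset)$ at depth $Jr$. Let $u_i$ be the expectation of its weight at checkpoint $t_i$, counted only when the state there is small. By periodicity, $u_i$ is the same for all $J\ge i$. Lemmas 1 and 3(a) give

$$u_i\,y_{J-i}\le q^sy_J.\tag{C2}$$

Stop the walk at the end of the first excursion that finishes in a large state or at a checkpoint of index at least $j$. That excursion begins in a small state at some index $i<j$. Optional stopping for $W\bar h$, together with Lemma 2 and (A5), gives

$$\tfrac34y_J\le y_J-g_\infty\le B\sum_{i<j}u_i\,y_{J-i}\Big(2q^{-n/2}+q^{-K(j-i-2)/16}\Big).$$

By (C2) and $j\le4n$, the terms containing $q^{-n/2}$ total at most $y_J/4$ for large $n$. The other terms with $i<j-C_0$ total at most $y_J/4$ for a suitable constant $C_0$. Consequently

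$$u_i\,y_{J-i}\gtrsim y_J\quad\text{for some }i\text{ with }j-C_0\le i<j.\tag{C3}$$

Inequality (C2) with $J=i$ shows that $u_i\lesssim y_i$. So (C3) gives

$$y_J\lesssim y_iy_{J-i}\asymp y_jy_{J-j}.$$

Conversely, (C3) with $J=j$ provides an index $i$ within $C_0$ of $j$ such that $u_i\gtrsim y_j$. Substituting this into (C2) gives $y_J\gtrsim y_jy_{J-j}$. This proves (C1).

Define $\Lambda$ by $\Lambda^{rj_*}=y_{j_*}$. Since $y_{j_*}\asymp q^{-n}$ and $j_*\asymp n$, the number $\Lambda$ is bounded away from $0$ and $1$. Put $b_j=\log(y_j/\Lambda^{rj})$. Then $b_{j_*}=0$, and (C1) gives a constant $c$ with

$$|b_{j+j'}-b_j-b_{j'}|\le c\qquad(j+j'\le j_*).$$

Let $b=\max_{j\le j_*}|b_j|$ be attained at $j$, and let $i=\min(j,j_*-j)$. Then $|b_i|\ge b-c$ and $2i\le j_*$. Hence $b\ge|b_{2i}|\ge2b-3c$, so $b\le3c$.

For $j\le j_*$ we conclude that $y_j\asymp\Lambda^{rj}\ge4q^{-n}$. For $j>j_*$, Lemma 3(b) gives $y_j\asymp q^{-n}$, while $\Lambda^{rj}\lesssim q^{-n}$. In both ranges, $y_j\asymp\Lambda^{rj}+q^{-n}$. ∎
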